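\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\CP}{\stackrel{p}{\longrightarrow}}

\begin{document}

\title{A short proof of the consistency of bubble date estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{KS} showed that an AR(1) regression with one break, fitted to a four-regime bubble, selects the exact collapse date with probability tending to one. In this study, we give an elementary proof of this theorem in about one page. Every wrong date forces a common slope on the last explosive observation and the first collapsing one, and one of these two squared residuals already exceeds the whole sum of squares at the true date. The same inequality gives the consistency of the recovery date estimator when the explosion is faster than the collapse. For the opposite case, we give a short derivation of the limiting distribution, which corrects the earlier formula and is free of nuisance parameters.
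\end{abstract}

\section{Introduction}

Dating the phases of an asset price bubble is a change point problem for an autoregression whose root moves from unity to an explosive value, then below unity, and finally back to unity. \citet{PWY} and \citet{PSY} read the dates from sequences of right-tailed unit root statistics. \citet{HLS} instead estimated them jointly by least squares and proved consistency for a bubble of fixed magnitude.

Least squares theory for one break in an AR(1) coefficient was developed by \citet{Chong01} and, for mildly explosive and mildly stationary roots, by \citet{PCZL}. \citet{PDC} (PDC hereinafter) estimated the two breaks of a three-regime bubble one at a time, as \citet{Chong95} and \citet{Bai97} had done in stationary models, and found that the collapse is detected first. \citet{KS} (KS hereinafter) added the final unit root regime. Their main theorem states that the one-break estimator still equals the collapse date with probability tending to one, even under nonstationary volatility. They then estimated the recovery date from the data after the collapse.

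The proof in KS follows \citet{Chong01} and PDC and has two stages. It first shows that the estimation error is $O_p(1)$, by expanding the slope estimators over four ranges of candidate dates, and then excludes each fixed nonzero error by further expansions. Both stages rest on about thirty estimates for sample moments, many of them uniform in the date and some depending on whether the explosion or the collapse is faster. Later work \citep{KSvol,KSconf} quotes the theorem, and we know of no other proof.

In this study, we prove the theorem by looking at two observations. The argument treats all wrong dates at once and never evaluates a slope estimator. It is deterministic apart from Markov's inequality and one application of the ordinary central limit theorem (CLT). The starting point, that a wrong partition puts data from two regimes into one segment, is standard; \citet{BP}, for example, apply it to blocks whose length grows with the sample. What we add is that one observation from each regime is enough for a bubble. A related phenomenon was found by \citet{KNP} in a model with an instantaneous crash, where the single residual at the crash makes the least squares dates inconsistent.

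We also cover the theorem of KS on the recovery date. Its consistency part follows from the same inequality in a few lines. Its distributional part needs a correction, and we prove the corrected statement by a separate argument.

Section 2 sets out the model. Section 3 states the theorems and explains the idea of the proof, Section 4 allows serial correlation, and Section 5 concludes. The proofs are in the appendix and use no result from the papers cited above.

\section{Model and Assumptions}

The model of KS is, for $t=1,\ldots,T$,
\begin{equation}
y_t=\begin{cases}
y_{t-1}+u_t, & 1\le t\le k_e,\\
\phi_a y_{t-1}+u_t, & k_e<t\le k_c,\\
\phi_b y_{t-1}+u_t, & k_c<t\le k_r,\\
y_{t-1}+u_t, & k_r<t\le T,
\end{cases}
\qquad
u_t\coloneqq\begin{cases}
c_0T^{-\eta_0}+\varepsilon_t, & t\le k_e,\\
\varepsilon_t, & k_e<t\le k_r,\\
c_1T^{-\eta_1}+\varepsilon_t, & t>k_r.
\end{cases}
\label{model}
\end{equation}
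The roots are $\phi_a\coloneqq 1+c_a/T^a$ and $\phi_b\coloneqq 1-c_b/T^b$, with $c_a,c_b>0$ and $a,b\in(0,1)$. The drifts satisfy $c_0,c_1\ge0$ and $\eta_0,\eta_1>1/2$, and $y_0=o_p(T^{1/2})$. We call $k_e$, $k_c$, and $k_r$ the emergence, collapse, and recovery dates. The assumptions are also those of KS.

\begin{assumption}\label{as:tau}
$(k_e,k_c,k_r)/T\to(\tau_e,\tau_c,\tau_r)$, where $0<\tau_e<\tau_c<\tau_r<1$.
\end{assumption}

\begin{assumption}\label{as:base}
$\varepsilon_t=\omega(t/T)e_t$, where $\{e_t\}\sim i.i.d.(0,1)$, $E[e_t^4]<\infty$, and the deterministic function $\omega$ satisfies $0<\underline{\omega}<\omega(\cdot)<\overline{\omega}<\infty$.
\end{assumption}

Only the limiting distribution requires constant volatility.

\begin{assumption}\label{as:iid}
$\{\varepsilon_t\}\sim i.i.d.(0,\sigma^2)$ with $\sigma>0$ and $E[\varepsilon_t^4]<\infty$.
\end{assumption}

We write $\sum_{\ell}^m$ for $\sum_{t=\ell}^m$, $\Delta$ for the first difference, and $\Rightarrow$ for weak convergence.

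\section{Estimation of the Collapse and Recovery Dates}

The sum of squared residuals of the AR(1) regression with one break at $k$ is
\[
SSR(k)\coloneqq\min_{\alpha,\beta}\Big\{\sum_1^k(y_t-\alpha y_{t-1})^2+\sum_{k+1}^T(y_t-\beta y_{t-1})^2\Big\}.
\]
Let $\hat k$ be any minimizer of $SSR(k)$ over $1\le k\le T-1$. The main result is Theorem 1 of KS.

\begin{theorem}\label{th:kc}
Under Assumptions \ref{as:tau} and \ref{as:base}, $\lim_{T\to\infty}P(\hat k=k_c)=1$.
\end{theorem}

The reason is as follows. The peak $|y_{k_c}|$ is larger than every power of $T$, so the shocks hardly matter near it:
\[
y_{k_c}\approx\phi_a y_{k_c-1},\qquad y_{k_c+1}\approx\phi_b y_{k_c}.
\]
If $k\ne k_c$, these two equations are fitted with the same slope, and that slope misses $\phi_a$ or $\phi_b$ by at least $(\phi_a-\phi_b)/2$. One residual is therefore at least a polynomially small fraction of the peak. If $k=k_c$, we may use the slopes $\phi_a$ and $\phi_b$. They are wrong only in the two unit root regimes, where the series is smaller than the peak by more than any power of $T$. Hence the true date gives the better fit.

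The recovery date is estimated from the observations after $\hat k$. By Theorem \ref{th:kc}, replacing $\hat k$ with $k_c$ changes the estimator with probability tending to zero. We therefore define
\[
SSR_2(k)\coloneqq\min_{\alpha,\beta}\Big\{\sum_{k_c+1}^k(y_t-\alpha y_{t-1})^2+\sum_{k+1}^T(y_t-\beta y_{t-1})^2\Big\}
\]
and let $\hat k_r$ be any minimizer over $K\coloneqq\{k:\underline{\tau}_r\le k/T\le\bar\tau_r\}$, where $\tau_c<\underline{\tau}_r<\tau_r<\bar\tau_r<1$.

To describe its limit, let $W$ be a two-sided standard Brownian motion and put
\[
X(v)\coloneqq\begin{cases}\int_{-\infty}^v e^{-(v-s)}dW(s), & v\le0,\\ X(0)+W(v), & v>0,\end{cases}
\qquad
L(v)\coloneqq X^2(v)-X^2(0)+\int_0^v\big(X^2(s)-1\big)ds,
\]
where $\int_0^v=-\int_v^0$ for $v<0$. Thus $X$ is a stationary Ornstein--Uhlenbeck process that turns into a Brownian motion at time zero.

\begin{theorem}\label{th:kr}
Let Assumption \ref{as:tau} hold.\\
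(i) If $a<b$ and Assumption \ref{as:base} holds, then $\lim_{T\to\infty}P(\hat k_r=k_r)=1$.\\
(ii) If $a>b$ and Assumption \ref{as:iid} holds, then
\[
(1-\phi_b)(\hat k_r-k_r)\Rightarrow\xi\coloneqq\argmin_{v\in\mathbb R}L(v),
\]
where the minimizer is almost surely unique and nonzero.
\end{theorem}

Part (i) is Theorem 3(i) of KS. When $a<b$, the series at $k_r$ is still larger than every power of $T$, so the two observations at $k_r$ and $k_r+1$ identify the break. When $a>b$, the bubble has died out before $k_r$, and a window of order $1/(1-\phi_b)$ is needed.

\begin{remark}\label{rem:correction}
Theorem 3(ii) of KS gives the limit in (ii) as the maximizer of a process $C^*_{c_b}(v)-|v|/2$ built from two Brownian motions $B_1$ and $B_2$. Substitute $B_1(s)=-c_b^{-1/2}W(-c_bs)$ and $B_2(s)=c_b^{-1/2}W(c_bs)$, and read the stochastic integrals as It\^o integrals in calendar time, as in their derivation. It\^o's formula then gives
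\[
C^*_{c_b}(v)-\frac{|v|}{2}=-\frac{L(c_bv)}{c_b}\times\begin{cases}1, & v<0,\\ 1/(2X^2(0)), & v\ge0.\end{cases}
\]
The maximizer is proportional to $1/c_b$, whereas $\xi$ is nonzero and does not involve $c_b$. Their formula can therefore hold for at most one value of $c_b$.

The discrepancy arises only in the last step of their calculation. Their limit of $SSR_2(k_r+vT^b)-SSR_2(k_r)$ equals $\sigma^2L(c_bv)$, in agreement with Theorem \ref{th:kr}. Its two branches are then divided by different factors, and the time unit $T^b$ is not converted to $T^b/c_b$. \citet{KSconf} regard the dependence on $c_b$ as an obstacle to confidence intervals; the corrected limit has no such dependence.
\end{remark}

\begin{remark}
Theorem \ref{th:kc} includes $a=b$. The proof of Theorem \ref{th:kr}(i) needs no trimming, and it applies unchanged when $a=b$ and $c_a(\tau_c-\tau_e)>c_b(\tau_r-\tau_c)$, a case noted in Remark 2 of KS.
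\end{remark}

\section{Serially Correlated Case}

The consistency proofs use only two properties of the shocks: their total size is polynomial in $T$, and the peak is large. Both survive serial correlation.

\begin{assumption}\label{as:lin}
$\varepsilon_t=\sum_{j=0}^\infty\psi_je_{t-j}$, where $\{e_t\}\sim i.i.d.(0,1)$, $\sum_j|\psi_j|<\infty$, and $\psi\coloneqq\sum_j\psi_j\ne0$.
\end{assumption}

\begin{corollary}\label{cor}
Theorems \ref{th:kc} and \ref{th:kr}(i) hold with Assumption \ref{as:lin} in place of Assumption \ref{as:base}.
\end{corollary}

KS obtained these conclusions assuming $\sum_jj^{3/2}|\psi_j|<\infty$ and a finite moment of order greater than $\max(4,2/a,2/b)$. The condition $\psi\neq0$ is implicit in their proof.

\section{Concluding Remarks}

We have shown that the exact dating of the collapse, and of the recovery when $a<b$, follows from one inequality for two adjacent residuals. When $a>b$, the normalized error of the recovery date estimator has a pivotal limit.

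We have not revisited the emergence date, for which KS quote \citet{PCZL}, or the limiting distribution under serial correlation. Our bounds give away powers of $T$. This costs nothing in model \eqref{model}, but sharper bounds would be needed for roots within $O(T^{-1}\log T)$ of unity.

\begin{thebibliography}{99}

\bibitem[Bai(1997)]{Bai97}
Bai, J. (1997). Estimating multiple breaks one at a time. \emph{Econometric Theory}, 13:315--352.

\bibitem[Bai and Perron(1998)]{BP}
Bai, J. and Perron, P. (1998). Estimating and testing linear models with multiple structural changes. \emph{Econometrica}, 66:47--78.

\bibitem[Brockwell and Davis(1991)]{BD}
Brockwell, P.~J. and Davis, R.~A. (1991). \emph{Time Series: Theory and Methods}, 2nd edition. Springer.

\bibitem[Chong(1995)]{Chong95}
Chong, T.~T.-L. (1995). Partial parameter consistency in a misspecified structural change model. \emph{Economics Letters}, 49:351--357.

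\bibitem[Chong(2001)]{Chong01}
Chong, T.~T.-L. (2001). Structural change in AR(1) models. \emph{Econometric Theory}, 17:87--155.

\bibitem[Dubins and Savage(1965)]{DS}
Dubins, L.~E. and Savage, L.~J. (1965). A Tchebycheff-like inequality for stochastic processes. \emph{Proceedings of the National Academy of Sciences}, 53:274--275.

\bibitem[Harvey et~al.(2017)]{HLS}
Harvey, D.~I., Leybourne, S.~J., and Sollis, R. (2017). Improving the accuracy of asset price bubble start and end date estimators. \emph{Journal of Empirical Finance}, 40:121--138.

\bibitem[Kejriwal et~al.(2025)]{KNP}
Kejriwal, M., Nguyen, L., and Perron, P. (2025). An improved procedure for retrospectively dating the emergence and collapse of bubbles. \emph{Journal of Time Series Analysis}.

\bibitem[Kurozumi and Skrobotov(2022)]{KS}
Kurozumi, E. and Skrobotov, A. (2022). On the asymptotic behavior of bubble date estimators. arXiv:2110.04500, version dated September 1, 2022.

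\bibitem[Kurozumi and Skrobotov(2023)]{KSvol}
Kurozumi, E. and Skrobotov, A. (2023). Improving the accuracy of bubble date estimators under time-varying volatility. arXiv:2306.02977.

\bibitem[Kurozumi and Skrobotov(2026)]{KSconf}
Kurozumi, E. and Skrobotov, A. (2026). Confidence sets for the emergence, collapse, and recovery dates of a bubble. arXiv:2511.16172, version dated April 21, 2026.

\bibitem[Liptser and Shiryaev(2001)]{LS}
Liptser, R.~S. and Shiryaev, A.~N. (2001). \emph{Statistics of Random Processes I}, 2nd edition. Springer.

\bibitem[Pang et~al.(2018)]{PCZL}
Pang, T., Chong, T.~T.-L., Zhang, D., and Liang, Y. (2018). Structural change in nonstationary AR(1) models. \emph{Econometric Theory}, 34:985--1017.

\bibitem[Pang et~al.(2021)]{PDC}
Pang, T., Du, L., and Chong, T.~T.-L. (2021). Estimating multiple breaks in nonstationary autoregressive models. \emph{Journal of Econometrics}, 221:277--311.

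\bibitem[Phillips et~al.(2015)]{PSY}
Phillips, P.~C.~B., Shi, S., and Yu, J. (2015). Testing for multiple bubbles: Limit theory of real-time detectors. \emph{International Economic Review}, 56:1079--1134.

\bibitem[Phillips et~al.(2011)]{PWY}
Phillips, P.~C.~B., Wu, Y., and Yu, J. (2011). Explosive behavior in the 1990s NASDAQ: When did exuberance escalate asset values? \emph{International Economic Review}, 52:201--226.

\bibitem[Revuz and Yor(1999)]{RY}
Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Appendix}\end{center}

Appendix A proves the theorems, Appendix B the lemmas, and Appendix C the corollary. Theorems \ref{th:kc} and \ref{th:kr}(i) need only Lemmas \ref{lem:two} and \ref{lem:peak}. Throughout, $T$ is so large that $0<\phi_b<1<\phi_a<2$ and $k_c<\min K\le k_r\le\max K$.

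\section{Proofs of Theorems}

Let
\[
\delta\coloneqq1-\phi_b,\quad g\coloneqq\phi_a^{k_c-k_e},\quad\rho\coloneqq\phi_b^{k_r-k_c},\quad Y\coloneqq|y_{k_c}|,\quad U\coloneqq|y_0|+\sum_1^T|u_t|.
\]
Markov's inequality gives $U=O_p(T)$. We call a sequence \emph{negligible} if it is $o_p(T^{-C})$ for every $C$. Both $1/g$ and $\rho$ are negligible, because
\begin{equation}
\log g\sim c_a(\tau_c-\tau_e)T^{1-a},\qquad\log\rho\sim-c_b(\tau_r-\tau_c)T^{1-b}.
\label{logs}
\end{equation}
Iterating \eqref{model}, we have $|y_t|\le U$ for $t\le k_e$, and
\begin{equation}
y_t=\phi_b^{\min(t,k_r)-k_c}\,y_{k_c}+z_t,\qquad|z_t|\le U\qquad(t\ge k_c).
\label{z}
\end{equation}
Here $z_t$ obeys \eqref{model} from $z_{k_c}=0$, and so is a sum of $u_{k_c+1},\ldots,u_t$ with weights in $(0,1]$.

\medskip\noindent
\textbf{Proof of Theorem \ref{th:kc}}:
At $k=k_c$, take the slopes $\alpha=\phi_a$ and $\beta=\phi_b$. The residual is $u_t-(\phi_a-1)y_{t-1}$ in the first regime, $u_t$ in the second and third, and $u_t+\delta y_{t-1}$ in the fourth. In the first and fourth regimes $|y_{t-1}|\le\rho Y+U$, so
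\[
\sqrt{SSR(k_c)}\le\sqrt T\,(\rho Y+2U).
\]
At any $k\ne k_c$, the observations $t=k_c$ and $t=k_c+1$ lie in the same segment and share a slope. Lemma \ref{lem:two} gives
\[
\min_{k\ne k_c}\sqrt{SSR(k)}\ge\tfrac14(\phi_a-\phi_b)Y-2U.
\]
Hence $k_c$ is the unique minimizer whenever
\begin{equation}
\phi_a-\phi_b>4\sqrt T\,(\rho+4U/Y).
\label{cond}
\end{equation}
The left-hand side exceeds $c_aT^{-a}$. The right-hand side is negligible, since $\rho$ is negligible and, by Lemma \ref{lem:peak}, so is $1/Y$. Thus \eqref{cond} holds with probability tending to one. $\blacksquare$

\medskip\noindent
\textbf{Proof of Theorem \ref{th:kr}}:
(i) At $k=k_r$, the slopes $\phi_b$ and $1$ leave the residuals $u_t$, so
\begin{equation}
\sqrt{SSR_2(k_r)}\le U.
\label{ssr2}
\end{equation}
At any $k\ne k_r$, the observations $t=k_r$ and $t=k_r+1$ share a slope. By Lemma \ref{lem:two} and \eqref{z},
\[
\sqrt{SSR_2(k)}\ge\tfrac14\delta(\rho Y-U)-2U.
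\]
Hence $\hat k_r=k_r$ whenever $\delta>13U/(\rho Y)$. For $a<b$, the right-hand side of this condition is negligible by \eqref{logs} and Lemma \ref{lem:peak}.

\medskip
(ii) Dividing the data by $\sigma$, we may take $\sigma=1$. By \eqref{z} and $Y\le gU$,
\begin{equation}
\max_{t\ge\underline{\tau}_rT}|y_t-z_t|\le\phi_b^{\underline{\tau}_rT-k_c}gU,
\label{yz}
\end{equation}
which is negligible because $a>b$.

Let $\hat\alpha$ and $\hat\beta$ be the slopes fitted at $\hat k_r$. The residual at $t=k_c+1$ is $(\phi_b-\hat\alpha)y_{k_c}+u_{k_c+1}$. It is at most $U$ in absolute value, by $SSR_2(\hat k_r)\le SSR_2(k_r)$ and \eqref{ssr2}. Thus $|\hat\alpha-\phi_b|\le2U/Y$ is negligible. For the other slope, the usual identity $2y_{t-1}\Delta y_t=y_t^2-y_{t-1}^2-(\Delta y_t)^2$, together with \eqref{yz} and Lemma \ref{lem:z}(a), gives
\[
\hat\beta-1=\frac{y_T^2-y_{\hat k_r}^2-\sum_{\hat k_r+1}^T(\Delta y_t)^2}{2\sum_{\hat k_r+1}^Ty_{t-1}^2}=O_p(T^{-1})=o_p(\delta).
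\]
Consequently $P(\hat\beta>\hat\alpha)\to1$ and $\theta\coloneqq(2-\hat\alpha-\hat\beta)/\delta\CP1$.

The date $\hat k_r$ also minimizes the sum of squares over $K$ when the slopes are held at $\hat\alpha$ and $\hat\beta$. Moving observation $t$ from the second segment to the first changes that sum by
\[
(y_t-\hat\alpha y_{t-1})^2-(y_t-\hat\beta y_{t-1})^2=(\hat\beta-\hat\alpha)\big(2y_{t-1}\Delta y_t+\theta\delta y_{t-1}^2\big).
\]
Define
\begin{equation}
L_T(k)\coloneqq\sum_{k_r+1}^k\big(2\delta z_{t-1}\Delta z_t+\theta\delta^2z_{t-1}^2\big),
\label{LT}
\end{equation}
where $\sum_{k_r+1}^k$ means $-\sum_{k+1}^{k_r}$ for $k<k_r$. When $\hat\beta>\hat\alpha$, the date $\hat k_r$ minimizes \eqref{LT} with $y$ in place of $z$. By \eqref{yz} and $|z_t|\le U$, it follows that
\begin{equation}
L_T(\hat k_r)\le\min_{k\in K}L_T(k)+o_p(1).
\label{near}
\end{equation}
Since $L_T(k_r)=0$, Lemma \ref{lem:tight} shows that $\hat v\coloneqq\delta(\hat k_r-k_r)=O_p(1)$.

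We now use the argmin theorem \citep[Theorem 3.2.2]{VW}. It states that $\hat v\Rightarrow\argmin Z$ if $Z_T\Rightarrow Z$ in the uniform norm on every compact interval, $Z$ is continuous with an almost surely unique minimizer, $\hat v=O_p(1)$, and $Z_T(\hat v)\le\inf Z_T+o_p(1)$. Take $Z=L$ and $Z_T(v)=L_T(k_r+\lfloor v/\delta\rfloor)$, held constant beyond the endpoints of $K$. The remaining conditions are Lemma \ref{lem:z}(b), Lemma \ref{lem:unique}, and \eqref{near}. $\blacksquare$

\section{Lemmas}

\begin{lemma}\label{lem:two}
Suppose that $y_m=py_{m-1}+u_m$ and $y_{m+1}=qy_m+u_{m+1}$, where $p,q\in(0,2]$ and $|u_m|,|u_{m+1}|\le U$. Then, for every real $\phi$,
\[
\max_{t\in\{m,m+1\}}|y_t-\phi y_{t-1}|\ge\tfrac14|p-q|\,|y_m|-2U.
\]
\end{lemma}
\textbf{Proof of Lemma \ref{lem:two}}:
The two residuals are $(p-\phi)y_{m-1}+u_m$ and $(q-\phi)y_m+u_{m+1}$. One of $|p-\phi|$ and $|q-\phi|$ is at least $|p-q|/2$, and both $|y_{m-1}|$ and $|y_m|$ are at least $(|y_m|-U)/2$. So one residual is at least $\frac14|p-q|(|y_m|-U)-U$ in absolute value, and $|p-q|\le2$ gives the claim. $\blacksquare$

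\medskip
The next lemma rests on the familiar approximation $y_{k_c}\approx g\,y_{k_e}$, which KS also use.

\begin{lemma}\label{lem:peak}
Under Assumptions \ref{as:tau} and \ref{as:base}, $1/Y=O_p(T^{-1/2}g^{-1})$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:peak}}:
From \eqref{model},
\begin{equation}
\frac{y_{k_c}}{g}=\sum_1^{k_e}\varepsilon_t+\Big(y_0+c_0k_eT^{-\eta_0}+\sum_{k_e+1}^{k_c}\phi_a^{k_e-t}\varepsilon_t\Big).
\label{peak}
\end{equation}
The last sum has mean zero and variance at most $\overline{\omega}^2/(\phi_a^2-1)=O(T^a)$, so the term in parentheses is $o_p(T^{1/2})$. The first sum has variance $s_T^2\ge\underline{\omega}^2k_e$, and its terms are independent with bounded fourth moments. By Lyapunov's CLT, $y_{k_c}/(gs_T)\Rightarrow N(0,1)$. This limit has no mass at zero, so $gs_T/Y=O_p(1)$. $\blacksquare$

\medskip
The remaining lemmas serve only Theorem \ref{th:kr}(ii). In them, Assumptions \ref{as:tau} and \ref{as:iid} hold with $\sigma=1$, and $\theta$ in \eqref{LT} is any random sequence with $\theta\CP1$. We write $k(v)\coloneqq k_r+\lfloor v/\delta\rfloor$ and $\mu\coloneqq c_1T^{-\eta_1}$, so that $\mu^2T\to0$. Note that
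\begin{equation}
\Delta z_t=\varepsilon_t-\delta z_{t-1}\quad(k_c<t\le k_r),\qquad\Delta z_t=\varepsilon_t+\mu\quad(t>k_r).
\label{dz}
\end{equation}
In particular, $E[z_t^2]\le1/(1-\phi_b^2)\le1/\delta$ for $t\le k_r$.

\begin{lemma}\label{lem:z}
(a) $\max_tz_t^2$ and $\sum_{k_c+1}^T(\Delta z_t)^2$ are $O_p(T)$, and $\big(\sum_{t>\bar\tau_rT}z_{t-1}^2\big)^{-1}=O_p(T^{-2})$.\\
(b) For every $M>0$, $X_T(v)\coloneqq\sqrt\delta\,z_{k(v)}\Rightarrow X(v)$ and $L_T(k(v))\Rightarrow L(v)$ in the uniform norm on $[-M,M]$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:z}}:
(a) The weight of $u_j$ in $z_t$ lies in $(0,1]$ and is nondecreasing in $j$. Summation by parts gives $|z_t|\le2\max_s|\sum_{j=k_c+1}^su_j|$, which is $O_p(T^{1/2})$ by Kolmogorov's inequality. The second bound follows from $E[(\Delta z_t)^2]\le2+\mu^2$. Finally, $z_{k_r}$ and $\mu T$ are $o_p(T^{1/2})$, so Donsker's theorem gives
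\[
T^{-2}\sum_{t>\bar\tau_rT}z_{t-1}^2\Rightarrow\int_{\bar\tau_r-\tau_r}^{1-\tau_r}W^2(s)ds>0.
\]

(b) Lyapunov's CLT gives $X_T(-M)\Rightarrow N(0,1/2)$, which is the law of $X(-M)$. The process $W_T(v)\coloneqq\sqrt\delta\sum_{k(-M)+1}^{k(v)}u_t$ is independent of $X_T(-M)$. It converges to $W(v)-W(-M)$ by Donsker's theorem, because $\mu/\sqrt\delta\to0$. Summing \eqref{dz}, we obtain
\[
X_T(v)+\int_{-M}^{\min(v,0)}X_T(s)ds=X_T(-M)+W_T(v)+R_T(v),\qquad\|R_T\|\le2\delta\|X_T\|,
\]
where $\|\cdot\|$ is the uniform norm on $[-M,M]$. By Gronwall's inequality, the solution of this integral equation is a linear function of the right-hand side with norm at most $e^M$. Hence $\|X_T\|=O_p(1)$ and $\|R_T\|=o_p(1)$. The process $X$ solves the limiting equation, so $X_T\Rightarrow X$ by the continuous mapping theorem.

Next, $2z_{t-1}\Delta z_t=z_t^2-z_{t-1}^2-(\Delta z_t)^2$ turns \eqref{LT} into
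\[
L_T(k(v))=X_T^2(v)-X_T^2(0)-\delta\sum_{k_r+1}^{k(v)}(\Delta z_t)^2+\theta\int_0^{\delta\lfloor v/\delta\rfloor}X_T^2(s)ds.
\]
In this window, $|\Delta z_t-\varepsilon_t|\le\sqrt\delta\|X_T\|+\mu=o_p(1)$. The law of large numbers therefore gives $\delta\sum_{k_r+1}^{k(v)}(\Delta z_t)^2\CP v$ uniformly, and the second limit follows. $\blacksquare$

\begin{lemma}\label{lem:tight}
$\displaystyle\lim_{M\to\infty}\limsup_{T\to\infty}P\big(L_T(k)\le1\text{ for some }k\in K\text{ with }\delta|k-k_r|\ge M\big)=0$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:tight}}:
We may restrict attention to the event $|\theta-1|\le1/4$. Let $N_k\coloneqq\delta\sum z_{t-1}\varepsilon_t$ and $V_k\coloneqq\delta^2\sum z_{t-1}^2$, where unmarked sums run over $\min(k,k_r)<t\le\max(k,k_r)$.

First let $k>k_r$. By \eqref{dz} and $2\mu\delta z\ge-\delta^2z^2/4-4\mu^2$,
\[
L_T(k)\ge2N_k+\tfrac12V_k-4\mu^2T.
\]
Here $N_k$ is a square integrable martingale starting at zero, and $V_k$ is the sum of its conditional variances. For such a pair and any $A,B>0$, the inequality of \citet{DS} states that
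\[
P(-N_k\ge A+BV_k\text{ for some }k)\le\frac{1}{1+AB}.
\]
Take $B=1/8$. Outside an event of probability at most $8/A$, we then have
\[
L_T(k)\ge\tfrac14V_{k(M)}-2A-4\mu^2T\quad\text{for all }k\ge k(M).
\]
By Lemma \ref{lem:z}(b), $V_{k(M)}\Rightarrow\int_0^MX^2(s)ds$, which tends to infinity almost surely as $M\to\infty$. Letting $T$, $M$, and $A$ tend to infinity in this order settles the case $k>k_r$.

Now let $k=k_r-m$ with $m\delta\ge M$. By \eqref{dz}, $L_T(k)=(2-\theta)V_k-2N_k\ge\frac12V_k-2|N_k|$. Squaring $z_t=\phi_bz_{t-1}+\varepsilon_t$ and summing gives
\[
2V_k\ge(1+\phi_b)V_k=\delta\sum\varepsilon_t^2+\delta z_k^2-\delta z_{k_r}^2+2\phi_bN_k.
\]
Therefore,
\begin{equation}
\frac{4L_T(k)}{m\delta}\ge\frac1m\sum\varepsilon_t^2-\frac{\delta z_{k_r}^2}{M}-\frac{10|N_k|}{m\delta}.
\label{left}
\end{equation}
The first term tends to one in probability uniformly over $m\ge M/\delta$, by the strong law of large numbers for the shocks read backward from $k_r$. The second has mean at most $1/M$.

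For the third, fix $x>0$. Each $N_k$ with $m\delta\le x$ is a difference of two values of one forward martingale, which has at most $x/\delta$ increments, each of variance at most $\delta$. Doob's $L^2$ inequality gives $E[\max_{m\delta\le x}|N_k|]\le4\sqrt x$. Splitting the range of $m\delta$ at the points $2^jM$, we obtain
\[
E\Big[\max_{m\delta\ge M}\frac{|N_k|}{m\delta}\Big]\le\sum_{j=0}^\infty\frac{4\sqrt{2^{j+1}M}}{2^jM}\le\frac{20}{\sqrt M}.
\]
Outside an event of probability $O(M^{-1/2})+o(1)$, the right-hand side of \eqref{left} thus exceeds $1/2$ for all these $k$, and then $L_T(k)\ge M/8$. $\blacksquare$

\begin{lemma}\label{lem:unique}
Almost surely, $L$ has exactly one minimizer on $\mathbb R$, and it is not zero.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:unique}}:
It\^o's formula gives $dL=2X(dX+\frac12X\,dv)$. For $v>0$, this reads $L(v)=2\int_0^vXdW+\int_0^vX^2ds$, which tends to infinity as $v\to\infty$ by the strong law for martingales. For $v<0$, we have $L(v)\ge-X^2(0)+\int_v^0(1-X^2)ds$, which tends to infinity as $v\to-\infty$ by the ergodic theorem, since $E[X^2(0)]=1/2$. So a minimizer exists.

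Fix an integer $M$ and condition on $X(-M)$. On $[-M,M]$, a diffusion $dX=h(v)X\,dv+dW$ with bounded deterministic $h$ has a law equivalent to that of Brownian motion with the same starting point \citep[Theorem 7.7]{LS}. To identify null events, we may therefore suppose that $dX=-\frac12X\,dv+dW$. Then $dL=2XdW$, so $L(v)-L(-M)$ is a continuous martingale with strictly increasing quadratic variation. By the Dambis--Dubins--Schwarz theorem \citep[Theorem V.1.7]{RY}, it is a Brownian motion run on this continuous, strictly increasing clock.

Almost surely, a Brownian motion has different minima on any two disjoint closed intervals with rational endpoints. Indeed, the difference of the minima is the Gaussian increment across the gap plus a variable independent of that increment. Hence $L$ cannot have two global minimizers in $(-M,M)$, and $M$ is arbitrary. The same time change, started at $v=0$, shows that $L$ takes negative values immediately after zero. Since $L(0)=0$, zero is not the minimizer. $\blacksquare$

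\section{Proof in the Serially Correlated Case}

The proofs of Theorems \ref{th:kc} and \ref{th:kr}(i) use Assumption \ref{as:base} only through $U=O_p(T)$ and Lemma \ref{lem:peak}. Under Assumption \ref{as:lin}, $E|\varepsilon_t|\le\sum_j|\psi_j|$, so $U=O_p(T)$ still holds.

By Minkowski's inequality, the last sum in \eqref{peak} has variance at most $(\sum_j|\psi_j|)^2/(\phi_a^2-1)=O(T^a)$. For the first sum, the CLT for linear processes \citep[Theorem 7.1.2]{BD}, whose hypotheses are those of Assumption \ref{as:lin}, gives $k_e^{-1/2}\sum_1^{k_e}\varepsilon_t\Rightarrow N(0,\psi^2)$. Since $\psi\ne0$, Lemma \ref{lem:peak} follows as before, and with it Corollary \ref{cor}. $\blacksquare$

\end{document}
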